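\documentclass[12pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\bl}{b_1^{(2)}}
\newcommand{\bX}{\bar{X}}
\newcommand{\bs}{\backslash}

\title{Lower Bounds on the Number of Marked Graphs with Given Neighborhoods
and of Solutions to Equations in Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound from below the number of marked graphs that have exactly the same
distribution of depth $h$ neighborhoods as a union of copies of a fixed finite
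marked graph, whose short cycles may be arbitrary. Without short cycles, this
count underlies the entropy of Bordenave and Caputo \cite{BC} and its marked
version due to Delgosha and Anantharam \cite{DA}, and its logarithm is
$m\log n+O(n)$ for $n$ vertices and $m$ edges. We show that the lower bound
survives in general if $m$ is replaced by the number of edges less the rank of
the short cycles, with the density of this quantity minimized over the finite
covers that preserve neighborhoods.

The bound comes from a theorem on permutation actions. It implies that every
system of $r$ equations without constants in $d$ unknown permutations of $n$
points has at least $C^{-n}(n!)^{d-r}$ solutions, where $C$ depends only on the
system. It also implies that a finitely presented residually finite group with
first $\ell^2$--Betti number $b>0$ has at least $(n!)^{b-o(1)}$ subgroups of
index at most $n$. For finitely generated virtually RFRS groups we show that the
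exponent $b$ becomes sharp on passing to subgroups of finite index.
\end{abstract}

\section{Preliminaries and Notation}
\label{sec:prelim}

We write $[n]:=\{1,\dots,n\}$ and $S_n:=\Sym([n])$. Permutations act on the
right. The letter $C$ stands for a constant that may change from line to line
but never depends on the sizes $n$ and $k$. For a finitely generated group
$\Gamma$, let $b_1(\Gamma):=\dim H_1(\Gamma;\QQ)$, let $s_n(\Gamma)$ be the
number of subgroups of index at most $n$, and put
\[
\underline\gamma(\Gamma):=\liminf_{n\to\infty}\frac{\log s_n(\Gamma)}{n\log n},
\qquad
\overline\gamma(\Gamma):=\limsup_{n\to\infty}\frac{\log s_n(\Gamma)}{n\log n}.
\]
Each subgroup of index $n$ is the stabilizer of the point $1$ in exactly $(n-1)!$
transitive actions on $[n]$. See \cite{LuS} for background on subgroup growth.

\subsection{Marked Graphs}

We follow the conventions of \cite{DA}. In a marked graph the underlying graph is
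simple, every vertex has a mark, and every edge has one mark for each of its
ends. The marks come from fixed finite sets. The depth $h$ neighborhood
$(G,o)_h$ is the marked subgraph induced on the vertices within distance $h$ of
$o$, with root $o$. For finite $G$, let $U(G)_h$ be the law of its isomorphism
class when $o$ is uniform, and let
\[
N_h(G):=\bigl|\{\text{marked graphs $G'$ on the vertex set of $G$}:
U(G')_h=U(G)_h\}\bigr|.
\]
The disjoint union of $k$ copies of $G$ is written $kG$. We fix $h\ge1$ and call a
cycle \emph{short} if its length is at most $2h+1$.

Let $G$ have $v$ vertices and $m\ge1$ edges, and put $n=kv$. If $G$ has no short
cycle, the count in \cite[Section~6.2]{DA} gives
\begin{equation}
\label{eq:treelike}
\log N_h(kG)=km\log n+nJ_h(U(G)_h)+o(n)
\end{equation}
for an explicit functional $J_h$. The marked BC entropy is built from the second
term of this expansion. It equals $-\infty$ for every local limit that contains a
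cycle with positive probability \cite[Theorem~1]{DA}, so it gives no lower bound
on the number of graphs with such neighborhoods.

\subsection{Labelings and Lifts}

Unmarked auxiliary graphs may have loops and parallel edges. We fix an
orientation of every edge. For a group $S$, an \emph{$S$--labeling} of a graph $Y$
is a map $\lambda:E(Y)\to S$. The label of a walk is the ordered product of the
labels of its edges, inverted on edges traversed backwards. The labels of the
closed walks at a vertex form the \emph{holonomy group} at that vertex.

If $S=\Sym(V)$, the \emph{lift} of $Y$ has vertex set $V(Y)\times V$, with an edge
from $(o,i)$ to $(o',i\lambda(e))$ for every edge $e$ from $o$ to $o'$ and every
$i\in V$. If $Y$ is connected, the lift is connected exactly when the holonomy
group is transitive.

Suppose that $Y$ is connected with $v$ vertices, and that attaching discs along
some family of closed walks gives a complex with fundamental group $\Gamma$. By
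first labeling a spanning tree, one sees that the number of $S_k$--labelings that
are trivial on this family is
\begin{equation}
\label{eq:labelings}
(k!)^{v-1}\,|\Hom(\Gamma,S_k)|.
\end{equation}

Let $Q$ be a group with generators $a_1,\dots,a_d$. Its Cayley graph $X$ has an
edge $(q,i)$ from $q$ to $qa_i$ for all $q\in Q$ and $i\in[d]$, and $Q$ acts on $X$
from the left. For $H\le Q$, a labeling of $H\bs X$ is \emph{flat} if its pullback
to $X$ is trivial on every closed walk. The lift given by a flat
$\Sym(V)$--labeling is the Schreier graph of an action of $Q$ on
$(H\bs Q)\times V$. Different flat labelings give different actions. When $H$ has
finite index, the flat $S_k$--labelings are counted by \eqref{eq:labelings} with
$v=[Q:H]$ and $\Gamma=H$.

\subsection{RFRS Groups and the First $\ell^2$--Betti Number}

Let a group $K$ act freely on a countable set $E$, and let $W\subset\ell^2(E)$ be
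a closed invariant subspace with orthogonal projection $P_W$. Its von Neumann
dimension is $\dim_KW:=\sum_{e\in K\bs E}\langle P_We,e\rangle$. This is positive
for $W\ne0$, is continuous along increasing unions, and satisfies rank--nullity
for bounded equivariant maps \cite[Chapter~1]{Lu02}.

For an infinite group $Q$ as above, let $Z\subset(\QQ Q)^d$ be the module of finite
rational $1$--cycles of $X$, and let $\bar Z$ be its closed span in
$\ell^2(E(X))$. The first $\ell^2$--Betti number is given by
\begin{equation}
\label{eq:betti}
\dim_Q\bar Z=d-1-\bl(Q).
\end{equation}
On passing to a subgroup of finite index, it is multiplied by the index.

A group $Q$ is \emph{RFRS} (residually finite rationally solvable \cite{Ag}) if
it has a chain $Q=Q_0\ge Q_1\ge\cdots$ of normal subgroups of finite index, with
trivial intersection, such that $Q_{i+1}$ contains the kernel of
$Q_i\to H_1(Q_i;\QQ)$. Subgroups of RFRS groups are RFRS, and a nontrivial finitely
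generated RFRS group maps onto $\Z$. We use the following published results.

\begin{fact}[L\"uck \cite{Lu94}, L\"uck and Osin \cite{LO}]
\label{fact:approx}
Let $\Gamma$ be finitely generated, and let $(\Gamma_i)$ be a decreasing sequence of
normal subgroups of finite index with trivial intersection. Then
$\limsup_i b_1(\Gamma_i)/[\Gamma:\Gamma_i]\le\bl(\Gamma)$. If $\Gamma$ is finitely
presented, these ratios converge to $\bl(\Gamma)$.
\end{fact}

\begin{fact}[Linnell and Schick; see {\cite[Proposition~4.2]{Ki}}]
\label{fact:atiyah}
If $Q$ is RFRS, then $\QQ Q$ embeds in a skew field $\mathcal D(Q)$, its Linnell
skew field. The rank over $\mathcal D(Q)$ of a matrix with entries in $\QQ Q$ equals
the von Neumann dimension of the closed span of the translates of its rows.
\end{fact}

For an epimorphism $\phi:H\to\Z$, the \emph{Novikov ring} consists of the formal
sums $\sum_{g\in H}c_gg$, with $c_g\in\QQ$, which for every $m$ have only finitely
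many nonzero terms with $\phi(g)\ge m$.

\begin{fact}[Kielak {\cite[Theorem~5.2]{Ki}}]
\label{fact:kielak}
Let $Q$ be a nontrivial finitely generated RFRS group, and let $A$ be an
$r\times r$ matrix over $\QQ Q$ that is invertible over $\mathcal D(Q)$. There are a
subgroup $H$ of finite index and an epimorphism $\phi:H\to\Z$ such that the map
$u\mapsto uA$ on $(\QQ Q)^r$ becomes surjective after tensoring over $\QQ H$ with
the Novikov ring.
\end{fact}

This is Kielak's theorem for the chain complex whose only differential is $A$. The
theorem supplies a nonempty open set of real characters, and we take a multiple
of a rational one. See \cite{OS} for another approach.

\section{Covers of a Marked Graph}
\label{sec:covers}

In this section we introduce the quantity that replaces the number of edges in
\eqref{eq:treelike}, and we relate $N_h$ to a count of homomorphisms.

\begin{definition}
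Let $G$ be a finite marked graph. An \emph{$h$--cover} of $G$ is the lift given by
an $S_k$--labeling that is trivial on all short cycles, with the marks copied from
$G$. Let $m_h(G)$ be the number of edges of $G$ minus the dimension of the rational
span of its oriented short cycles, and put
\[
\rho_h(G):=\inf\Bigl\{\frac{m_h(G')}{|V(G')|}:\ G'\text{ an $h$--cover of }G\Bigr\}.
\]
If $G$ is connected, $\Gamma_h(G)$ is the fundamental group of the complex obtained
by filling every short cycle with a disc.
\end{definition}

If $G$ has $v$ vertices, $m$ edges and no short cycle, then $\rho_h(G)=m/v$. More
generally, suppose that filling $f$ of the short cycles makes all of them
contractible. The lifts of these $f$ cycles then span the short cycles of any
$h$--cover, so $\rho_h(G)\ge(m-f)/v$.

\begin{lem}
\label{lem:covers}
Let $G$ be connected with $v$ vertices, and let $\Gamma=\Gamma_h(G)$.
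\begin{enumerate}
\item Every $h$--cover $G'$ satisfies $U(G')_h=U(G)_h$. Consequently
\[
N_h(kG)\ge(k!)^{v-1}|\Hom(\Gamma,S_k)|.
\]
\item If the vertices of $G$ have distinct marks, then
$N_h(kG)=\frac{(kv)!}{k!}|\Hom(\Gamma,S_k)|$.
\item Every subgroup $\Lambda\le\Gamma$ of finite index satisfies
\[
b_1(\Lambda)\ge1+v(\rho_h(G)-1)[\Gamma:\Lambda].
\]
\end{enumerate}
\end{lem}

\begin{proof}
Take a breadth first spanning tree of $(G,o)_h$. Every other edge of this
neighborhood closes a short cycle with the tree. So the labeling is trivial on all
closed walks in $(G,o)_h$, and the preimage of $(G,o)_h$ consists of disjoint
isomorphic copies of it. These are the depth $h$ neighborhoods of the vertices
above $o$. Since $G$ is simple, different labelings have different lifts, and
part~1 follows from \eqref{eq:labelings}.

In part~2, a graph counted by $N_h(kG)$ has $k$ vertices of each mark. Sending each
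vertex to the vertex of $G$ with the same mark is an isomorphism on every depth $h$
neighborhood, so the graph is an $h$--cover. Multiply \eqref{eq:labelings} by the
number $(kv)!/(k!)^v$ of ways to place the vertex marks.

For part~3, let $G'$ be the connected $h$--cover corresponding to $\Lambda$. A short
cycle lies in the depth $h$ neighborhood of each of its vertices. Hence the short
cycles of $G'$ are exactly the lifts of those of $G$, and
$b_1(\Lambda)=m_h(G')-|V(G')|+1$. Now use $m_h(G')\ge\rho_h(G)|V(G')|$.
\end{proof}

Every finitely presented group is the fundamental group of a finite flag complex,
and so equals $\Gamma_1(G)$ for some $G$. By part~2, counting marked graphs with
given neighborhoods therefore includes counting the solutions in $S_k$ of an
arbitrary finite system of equations without constants.

\section{Main Results}
\label{sec:main}

We first state the theorems and compare them with earlier work. We then state four
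propositions and derive the theorems from them.

\begin{thm}
\label{thm:graphs}
Let $G$ be a finite marked graph with $v$ vertices, and let $h\ge1$. There is a
constant $C=C(G,h)$ such that, for all $k\ge1$ and $n=kv$,
\[
\log N_h(kG)\ \ge\ \rho_h(G)\,n\log n-Cn .
\]
\end{thm}

Thus, once $\rho_h(G)\,n\log n$ is subtracted in place of $km\log n$, the entropy
per vertex stays bounded below, whatever the short cycles of $G$ are. This is a
consequence of the next theorem.

\begin{thm}
\label{thm:groups}
Let $\Gamma$ be a finitely generated group and $\beta\ge0$. Assume one of the
following.
\begin{enumerate}
\item Every characteristic subgroup $\Lambda$ of finite index has
$b_1(\Lambda)\ge1+\beta[\Gamma:\Lambda]$.
\item $\Gamma$ has a nontrivial RFRS quotient $Q$ with $\bl(Q)\ge\beta$.
\end{enumerate}
Then there is a constant $C$ such that, for all $n\ge1$,
\[
|\Hom(\Gamma,S_n)|\ge C^{-n}(n!)^{1+\beta}
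\qquad\text{and}\qquad
s_n(\Gamma)\ge C^{-n}(n!)^{\beta}.
\]
\end{thm}

The following special case needs no hypothesis on the equations. It is an
asymptotic analogue, for permutations, of Warning's lower bound on the number of
zeros of polynomials over a finite field \cite{Wa}.

\begin{thm}
\label{thm:equations}
Let $w_1,\dots,w_r$ be elements of the free group on $x_1,\dots,x_d$. There is a
constant $C$, depending on this system, such that for all $n\ge1$ the equations
$w_1=\dots=w_r=1$ have at least
\[
C^{-n}(n!)^{d-r}
\]
solutions in $S_n^d$. The group $\langle x_1,\dots,x_d\mid w_1,\dots,w_r\rangle$ has
at least $C^{-n}(n!)^{d-r-1}$ subgroups of index at most $n$.
\end{thm}

\begin{thm}
\label{thm:betti}
\leavevmode
\begin{enumerate}
\item Let $\Gamma$ be finitely presented and residually finite, with
$b=\bl(\Gamma)>0$. Then $s_n(\Gamma)\ge(n!)^{b-o(1)}$ and
$|\Hom(\Gamma,S_n)|\ge(n!)^{1+b-o(1)}$ as $n\to\infty$.
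\item Let $\Gamma$ be infinite and finitely generated, with an RFRS subgroup of
finite index. Then, with $\Lambda$ ranging over the subgroups of finite index,
\[
\inf_\Lambda\frac{\underline\gamma(\Lambda)}{[\Gamma:\Lambda]}
=\inf_\Lambda\frac{\overline\gamma(\Lambda)}{[\Gamma:\Lambda]}
=\bl(\Gamma).
\]
\end{enumerate}
\end{thm}

For $d>r$, Solomon \cite{So} showed that the number of solutions in
Theorem~\ref{thm:equations} is a multiple of $n!$. For $d-r\ge2$, Baumslag and Pride
\cite{BP} found a subgroup of finite index that maps onto a nonabelian free group.
This gives $(n!)^{c}$ subgroups, with an exponent $c>0$ that depends on the words.
Lackenby \cite{La} obtained the same conclusion for finitely presented, virtually
residually $p$ groups with $\bl>0$. The exact exponent is known for particular
families. These include surface groups and Fuchsian groups, by character theory
\cite{MP,LiS}, and right-angled Artin groups \cite{BPR}. The sofic dimension studied
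in \cite{DKP} is defined on the same scale, but counts approximate solutions. We are
not aware of an earlier proof of the exponent $d-r$ for arbitrary words, even when
$r=1$.

\begin{rem}
The exponent $d-r$ is attained by the system $x_1=\dots=x_r=1$, and by the relator
of a closed orientable surface of genus at least two \cite{MP}. The constant $C$ cannot be universal,
because in a fixed nonsolvable group the probability of satisfying one equation can
be arbitrarily small \cite{Ab,NS}. We prove no upper bound beyond
Theorem~\ref{thm:betti}(2), and we do not identify a second order term like $J_h$.
A given group may exceed our bounds: $F_2\times\Z$ has $\bl=0$ and maps onto the
free group $F_2$.
\end{rem}

\begin{rem}
Suppose that $G$ is connected and that $\Gamma_h(G)$ satisfies the hypotheses of
Theorem~\ref{thm:betti}(1). Then Lemma~\ref{lem:covers} gives
$\log N_h(kG)\ge(1+b/v-o(1))\,n\log n$. The coefficient $1+b/v$ is half the mean
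degree of the free uniform spanning forest in the universal cover of the filled
complex \cite{Ly}. Without short cycles this cover is a tree, and the coefficient
is $m/v$.
\end{rem}

We now turn to the propositions. The first reduces the problem to RFRS groups. It
is proved in Appendix~\ref{sec:quotient}.

\begin{prop}
\label{prop:quotient}
In Theorem~\ref{thm:groups}, assumption~1 implies assumption~2.
\end{prop}

Next we order the edges of the Cayley graph so that the equations can be solved
one edge at a time.

\begin{definition}
\label{def:schedule}
Let $X$ be the Cayley graph of $Q$ for the generators $a_1,\dots,a_d$. Divide the
index set $[d]$, and accordingly the edges of $X$, into \emph{free} and
\emph{dependent} ones. A \emph{schedule} for this division consists of a subgroup
$H\le Q$ of finite index, an epimorphism $\phi:H\to\Z$, and a \emph{time}
$\tau:E(X)\to\Z$ with $\tau(ge)=\tau(e)+\phi(g)$ for $g\in H$, such that:
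\begin{enumerate}
\item[(S1)] for every dependent edge $e$, there is a walk $p_e$ from its tail to its
head that uses only edges of time less than $\tau(e)$;
\item[(S2)] every simple cycle has a dependent edge among its edges of largest time.
\end{enumerate}
\end{definition}

\begin{prop}
\label{prop:schedule}
Let $Q$ be a nontrivial finitely generated RFRS group. Then $b=\bl(Q)$ is an integer,
and every finite generating tuple has a schedule with $b+1$ free indices.
\end{prop}

A schedule produces solutions on an infinite cyclic cover of $H\bs X$. To obtain
finite covers we have to close these solutions up exactly. For this purpose we
summarize the recursion as a rule that computes a new state from an old state and
an input.

\begin{definition}
\label{def:transducer}
A \emph{transducer} consists of free groups $J$ and $F$ of finite rank and a
homomorphism $\Psi:J\to J*F$ such that $\pi\circ\Psi$ is injective, where
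$\pi:J*F\to F$ is the projection that kills $J$. Its group is the HNN extension
\[
M_\Psi:=\bigl\langle\,J*F,\ t\ \big|\ t\,y\,t^{-1}=\Psi(y)\text{ for }y\in J\,\bigr\rangle .
\]
\end{definition}

Presentations of this shape occur in the work of Feighn and Handel on mapping tori
\cite{FH}. The injectivity of $\pi\circ\Psi$ is the additional property that lets
the inputs steer the state.

\begin{prop}
\label{prop:transducer}
Suppose that $Q$ has a schedule with $b+1\ge2$ free indices. Then there are a
subgroup $H'\le Q$ of finite index, a transducer in which $F$ has rank
$(b+1)[Q:H']$, and a flat $M_\Psi$--labeling of $H'\bs X$, such that:
\begin{enumerate}
\item the labels together with $t$ generate $M_\Psi$;
\item for some $\xi,\xi'\in J*F$ and two members $f_1,f_2$ of a basis of $F$, the
holonomy group at some vertex contains
\begin{equation}
\label{eq:three}
\xi t,\qquad \xi'f_1\xi'^{-1},\qquad \xi'f_2\xi'^{-1}.
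\end{equation}
\end{enumerate}
\end{prop}

\begin{prop}
\label{prop:count}
Let a transducer be given in which $F$ has rank $B\ge2$, and let $f_1,f_2$ be two
members of a basis of $F$. There is a constant $C$ with the following property. For
every large $n$ there is a set $V$ with $n-C\log n\le|V|\le n$ on which $M_\Psi$ has
at least $C^{-n}(|V|!)^{B+1}$ actions such that, for all $\xi,\xi'\in J*F$, the
elements \eqref{eq:three} generate a transitive group.
\end{prop}

Propositions~\ref{prop:schedule} and~\ref{prop:transducer} are proved in
Section~\ref{sec:schedules}, and Proposition~\ref{prop:count} in
Section~\ref{sec:counting}. Assuming them, we prove the theorems.

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
Actions and subgroups pull back from quotients. By
Proposition~\ref{prop:quotient}, it is therefore enough to treat a nontrivial RFRS
group $Q$ with $\beta=b=\bl(Q)$. If $b=0$, the claim holds because $Q$ maps onto
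$\Z$. Otherwise $b\ge1$, and we apply Propositions~\ref{prop:schedule}
and~\ref{prop:transducer}. Put $I'=[Q:H']$ and $B=(b+1)I'$.

For large $n$, apply Proposition~\ref{prop:count} with $\lfloor n/I'\rfloor$ in place
of $n$. Each of the resulting actions turns our $M_\Psi$--labeling into a flat
$\Sym(V)$--labeling of $H'\bs X$ with transitive holonomy. That labeling and the
image of $t$ determine the action, so each labeling arises at most $|V|!$ times.
Hence $Q$ has at least
\[
C^{-n}(|V|!)^{(b+1)I'}
\]
transitive actions on a fixed set of $n'=I'|V|$ points, where
$n-O(\log n)\le n'\le n$. We have $(|V|!)^{I'}\ge n'!/(I')^{n'}\ge C^{-n}n!$. Adding
$n-n'$ fixed points gives the first bound, and dividing by $(n'-1)!$ gives the
second. The finitely many remaining values of $n$ are covered by increasing $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
Write $\rho=\rho_h(G)$. We claim that at least $C^{-k}(k!)^{v\rho}$ labelings of $G$
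by $S_k$ are trivial on short cycles. Their lifts are counted by $N_h(kG)$, and
$k!\ge(n/ev)^k$, so the claim implies the theorem.

Let $G$ be connected and $\Gamma=\Gamma_h(G)$, so that the labelings are counted by
\eqref{eq:labelings}. If $\rho\ge1$, Lemma~\ref{lem:covers}(3) allows us to apply
Theorem~\ref{thm:groups} with $\beta=v(\rho-1)$, which gives the claim. If $\rho<1$
and $b_1(\Gamma)\ge1$, use $|\Hom(\Gamma,S_k)|\ge k!$. If $b_1(\Gamma)=0$, then
Lemma~\ref{lem:covers}(3) gives $v\rho\le v-1$, and the trivial homomorphism
suffices.

In general, let $G$ have components $G_i$ with $v_i$ vertices. Given an $h$--cover
of each $G_i$, we can equalize their degrees by taking disjoint copies, and so obtain
an $h$--cover of $G$. Hence $v\rho\le\sum_iv_i\rho_h(G_i)$, and the claim follows by
multiplying the bounds for the components.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equations}]
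There is nothing to prove if $r\ge d$. Otherwise, a connected cover of degree $I$ of
the presentation complex has Euler characteristic $I(1-d+r)$. Its first Betti number
is thus at least $1+(d-r-1)I$. Apply Theorem~\ref{thm:groups} with $\beta=d-r-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:betti}]
If $\Lambda\le\Gamma$ has index $I$, then by \eqref{eq:labelings},
\begin{equation}
\label{eq:index}
|\Hom(\Gamma,S_{Ik})|\ge(k!)^{I-1}|\Hom(\Lambda,S_k)|,
\qquad\text{and also}\qquad s_{Ik}(\Gamma)\ge s_k(\Lambda).
\end{equation}

For part~1, fix $0<\epsilon<b$. There is a normal subgroup $\Lambda$ of finite index
such that $b_1(\Lambda')\ge1+(b-\epsilon)[\Gamma:\Lambda']$ for every
$\Lambda'\le\Lambda$ that is normal and of finite index in $\Gamma$. Indeed,
otherwise we could choose a decreasing sequence of normal subgroups of finite index,
with trivial intersection, all violating this inequality. That would contradict
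Fact~\ref{fact:approx}. Characteristic subgroups of $\Lambda$ are normal in $\Gamma$,
so Theorem~\ref{thm:groups} applies to $\Lambda$ with
$\beta=(b-\epsilon)[\Gamma:\Lambda]$. Now use \eqref{eq:index}, the monotonicity of
both counts in $n$, and let $\epsilon\to0$.

In part~2, every $\Lambda$ contains an RFRS subgroup $Q$ of finite index. By
Theorem~\ref{thm:groups} and \eqref{eq:index},
$\underline\gamma(\Lambda)\ge\bl(Q)/[\Lambda:Q]=\bl(\Gamma)[\Gamma:\Lambda]$. The
opposite bound on the infimum follows by applying Lemma~\ref{lem:upper} in
Section~\ref{sec:upper} to one such $Q$.
\end{proof}

\section{Schedules and Transducers}
\label{sec:schedules}

Given $H$, $\phi$ and $\tau$ as in Definition~\ref{def:schedule}, we write
$I:=[Q:H]$, $K:=\ker\phi$ and $\bX:=K\bs X$. The group $H/K$ acts freely on $\bX$, and
we let $\sigma$ be the generator that increases time by one. The graph $\bX$ has $I$
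orbits of vertices under $\sigma$. For each index in $[d]$ and each time, it has
exactly $I$ edges.

\subsection{Existence of a Schedule}

The choice of free indices below is as in the $\ell^2$ Freiheitssatz of Peterson and
Thom \cite{PT}. Fact~\ref{fact:kielak} then gives (S1), and a dimension count gives
(S2).

\begin{proof}[Proof of Proposition~\ref{prop:schedule}]
The space $\bar Z$ is the closure of an increasing union of subspaces, each spanned
by the translates of finitely many elements of $Z$. By Fact~\ref{fact:atiyah} their
dimensions are integers. So, by \eqref{eq:betti}, $r:=d-1-b$ is an integer, and some
$r\times d$ matrix $\tilde A$ with rows in $Z$ has rank $r$ over $\mathcal D(Q)$.

If $r=0$, then $X$ has no cycles. We declare all indices free, and take $H=Q$, any
epimorphism $\phi$, and any equivariant $\tau$. Assume from now on that $r\ge1$.
Choose $r$ columns of $\tilde A$ that form a matrix $A$ invertible over
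$\mathcal D(Q)$. Declare these indices dependent and the other $b+1$ free. Take $H$
and $\phi$ from Fact~\ref{fact:kielak}, and start with any $\tau$ such that
$\tau(ge)=\tau(e)+\phi(g)$.

\medskip\noindent\underline{Property (S1).}
Identify $(\QQ Q)^r$ with the finite rational combinations of dependent edges. Its
tensor product with the Novikov ring consists of the formal combinations that have
finitely many terms above each time. For a dependent edge $e$,
Fact~\ref{fact:kielak} gives such a combination $u$ with $uA=e$. Multiplication by
$A$ changes times by a bounded amount. Hence, discarding the sufficiently early
terms of $u$, we obtain a finite $u'$ such that $u'A-e$ is supported on edges
earlier than $e$.

Put $z_e:=u'\tilde A\in Z$. Do this for one edge in each of the finitely many
$H$--orbits of dependent edges, and set $z_{ge}:=gz_e$. Now subtract a large constant
from the times of all free edges. After this change,
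\begin{equation}
\label{eq:ze}
z_e=e+(\text{a combination of edges of time less than }\tau(e)).
\end{equation}
An edge in the support of a finite $1$--cycle is not a bridge of that support. This
gives (S1).

\medskip\noindent\underline{Property (S2).}
Suppose that $z$ is a simple cycle whose latest edges are all free. Choose $\ell$
such that the times occurring in $z$, or in any single $z_e$, differ by at most
$\ell$. For $m\ge0$, let $W_m\subset\bar Z$ be the closed span of those $z_e$, and
those $gz$ with $g\in H$, whose largest time lies in $[1,m]$. This subspace is
$K$--invariant.

The orthogonal projection onto the edges of time $m$ kills $W_{m-1}$. By
\eqref{eq:ze}, the closure of the image of $W_m$ contains every dependent edge of
time $m$, and these span a space of dimension $rI$. It also contains the closed span
of the latest parts of the cycles $gz$ with largest time $m$. This last space is
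nonzero and supported on free edges. Its dimension $\eta>0$ does not depend on $m$,
since $H$ normalizes $K$. By rank--nullity,
\[
\dim_KW_m\ge m(rI+\eta).
\]

On the other hand, $W_m$ is supported on times in $[1-\ell,m]$, and
$P_{W_m}\le P_{\bar Z}$. The number $\langle P_{\bar Z}e,e\rangle$ depends only on the
index of $e$, and its sum over the $d$ indices is $r$. Therefore
$\dim_KW_m\le(m+\ell)rI$. For large $m$ the two bounds contradict each other.
\end{proof}

\subsection{From a Schedule to a Transducer}
\label{sec:transducer}

Choose the walks in (S1) so that $p_{ge}=gp_e$ for $g\in H$. They then descend to
$\bX$. Fix a finite connected subgraph $Y\subset\bX$ that meets $\sigma Y$ and contains
an edge of every $\sigma$--orbit. Fix $w\ge1$ so large that the edges of each $p_e$
have time at least $\tau(e)-w$, and the times occurring in $Y$ differ by less than
$w$.

The construction starts from trivial labels and proceeds along the cyclic cover.
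Long cyclic covers are also the source of the free quotients in \cite{BP,La}, and
propagation from a fixed boundary is familiar from spatially coupled codes
\cite{KRU}.

\begin{proof}[Proof of Proposition~\ref{prop:transducer}]
We proceed in four steps.

\medskip\noindent\underline{Step 1: a flat labeling of $\bX$.}
Let $\mathbf F$ be the free group whose generators are the free edges of $\bX$ of
positive time. Define an $\mathbf F$--labeling $\theta$ of $\bX$, by induction on
time, as follows:
\[
\theta(e):=\begin{cases}
1&\text{if }\tau(e)\le0,\\
e&\text{if $\tau(e)\ge1$ and $e$ is free},\\
\theta(p_e)&\text{if $\tau(e)\ge1$ and $e$ is dependent}.
\end{cases}
\]
The word $\theta(e)$ involves only generators of time at most $\tau(e)$.

We show by induction on $m$ that the pullback of $\theta$ is trivial on every closed
walk in $X$ whose times are at most $m$. This is clear for $m\le0$. For $m\ge1$,
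replace each dependent edge $e$ of time $m$ by $p_e$, which does not change the label
of the walk. The label of the new walk is a product of conjugates of labels of simple
cycles in its support. By (S2), these cycles contain no edge of time $m$, so their
labels are trivial. Hence $\theta$ is flat.

\medskip\noindent\underline{Step 2: the transducer.}
Let $\kappa:\mathbf F\to\mathbf F$ kill the generators of time $1$ and send every
other generator $e$ to $\sigma^{-1}e$. A dependent edge of time $1$ has trivial label.
By induction on time it follows that
\begin{equation}
\label{eq:kappa}
\kappa(\theta(\sigma e))=\theta(e)\qquad\text{for every edge $e$ of }\bX .
\end{equation}
Let $J_L\le\mathbf F$ be generated by the $\theta(e)$ with $L-w<\tau(e)\le L$. This is
a free group of rank at most $dIw$, and by \eqref{eq:kappa}, $\kappa$ maps $J_{L+1}$
onto $J_L$. The ranks are thus nondecreasing and bounded, so they are eventually
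constant. Free groups of finite rank are Hopfian. Hence $\kappa:J_{L+1}\to J_L$ is an
isomorphism for all large $L$.

Fix $L\ge w$ beyond this threshold, and large enough for Step~4. Put $J:=J_L$, and
let $F$ be generated by the $(b+1)IL$ generators with time in $(L,2L]$. Together they
generate a copy of $J*F$ in $\mathbf F$. By the recursion defining $\theta$,
\begin{equation}
\label{eq:block}
\theta(e)\in J*F\qquad\text{whenever }L-w<\tau(e)\le2L .
\end{equation}
In particular $J_{2L}\le J*F$. Let $\Psi:J\to J*F$ be the inverse of the isomorphism
$\kappa^L:J_{2L}\to J$. By \eqref{eq:kappa},
\begin{equation}
\label{eq:psi}
\Psi(\theta(e))=\theta(\sigma^Le)\qquad\text{whenever }L-w<\tau(e)\le L .
\end{equation}
Since $\kappa^L$ kills $J$, its restriction to $J*F$ factors through $\pi$. Since
$\kappa^L\circ\Psi$ is the identity of $J$, the map $\pi\circ\Psi$ is injective. So we
have a transducer.

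\medskip\noindent\underline{Step 3: a flat labeling of a finite graph.}
We regard $J*F$ as a subgroup of $M_\Psi$. Define an $M_\Psi$--labeling $\Theta$ of
$\bX$ by
\[
\Theta(\sigma^{mL}e):=t^m\theta(e)t^{-m},\qquad m\in\Z,\quad L<\tau(e)\le2L .
\]
By \eqref{eq:psi}, $\Theta$ agrees with $\theta$ at all times in $(L-w,2L]$. So
$\Theta(e)=\Theta(p_e)$ for the dependent edges with time in $(L,2L]$, and hence, by
translation, for all dependent edges.

Consider the subgroup of $\mathbf F$ generated by $J$ and all generators of time
greater than $L$. It is the free product of $J$ and the free group on those
generators. Let $\chi$ be the homomorphism from it to $M_\Psi$ that is the identity on
$J$ and sends each such generator $e$ to $\Theta(e)$. By induction on time,
$\Theta(e)=\chi(\theta(e))$ whenever $\tau(e)>L-w$. Thus $\Theta$ is trivial on all
sufficiently late closed walks of $X$. Translation by $\sigma^L$ conjugates labels by
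$t$, so $\Theta$ is flat.

Let $H':=\phi^{-1}(L\Z)$, which has index $IL$ in $Q$. Translate $Y$ so that its times
lie in $(L-w,L]$, and pick a vertex $o_0$ of $Y$. Choose $\nu:V(\bX)\to\Z$ with
$\nu(o_0)=0$ and $\nu(\sigma^Lo)=\nu(o)+1$ for all $o$. For an edge $e$ from $o$ to
$o'$, put
\[
\lambda(e):=t^{-\nu(o)}\,\Theta(e)\,t^{\nu(o')}.
\]
This labeling is flat and invariant under $\sigma^L$, so it is a flat labeling of
$H'\bs X$. Its labels and $t$ generate a group that contains every $\Theta(e)$, and
hence contains $J$ and $F$. This proves property~1.

\medskip\noindent\underline{Step 4: the holonomy.}
The graph $Y':=Y\cup\sigma Y\cup\dots\cup\sigma^LY$ is connected, and its times lie in
$(L-w,2L]$. A walk in $Y'$ from $o_0$ to $\sigma^Lo_0$ projects to a closed walk in
$H'\bs X$. By \eqref{eq:block}, its $\lambda$--label is $\xi t$ with $\xi\in J*F$.

As $L\to\infty$, the graph $Y'$ has at most $IL+O(1)$ vertices. It has at least
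$(b+1)I(L-w)$ free edges with time in $(L,2L]$. Since $b\ge1$, for large $L$ some
component of the graph formed by these edges has more edges than vertices. Take a
spanning tree of this component, a vertex $o_1$ in it, and two of its edges outside
the tree. The corresponding closed walks at $o_1$ have $\theta$--labels $f_1,f_2\in F$.
Each is the chosen edge multiplied on both sides by words in the tree edges, so
$f_1$ and $f_2$ belong to a common basis of $F$. Finally, join $o_0$ to $o_1$ by a walk
in $Y'$, and let $\xi'\in J*F$ be its $\theta$--label. The holonomy group at $o_0$
then contains $\xi'f_1\xi'^{-1}$ and $\xi'f_2\xi'^{-1}$. This proves property~2.
\end{proof}

\section{Counting Actions}
\label{sec:counting}

In Section~\ref{sec:steer} we show that two steps of a transducer can produce any
prescribed state on a fixed fraction of the points. In Section~\ref{sec:lower} we
iterate this to prove Proposition~\ref{prop:count}. Section~\ref{sec:upper} contains
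the upper bound used in Theorem~\ref{thm:betti}.

\subsection{Steering the State}
\label{sec:steer}

Fix a transducer as in Proposition~\ref{prop:count}. Fix a basis of $J$, of size $c$,
and a basis of $F$ containing $f_1$ and $f_2$. A \emph{state} on a finite set $\Omega$
is a homomorphism $s:J\to\Sym(\Omega)$. States $s$ and $u$ on disjoint sets combine to
a state $s\oplus u$ on the union.

A \emph{control} on $[k]$ is a pair $(x,g)$ with $x\in\Hom(F,S_k)$ and $g\in S_k$.
There are $(k!)^{B+1}$ controls. Such a control takes a state $s$ on $[k]$ to the
state
\begin{equation}
\label{eq:step}
s^+(y):=g^{-1}\,(s*x)(\Psi(y))\,g,\qquad y\in J,
\end{equation}
where $s*x:J*F\to S_k$ restricts to $s$ and $x$. Distances between points always
refer to the Schreier graph of $s$.

Let $\Delta$ be the based Stallings graph \cite{St} of $\Psi(J)\le J*F$. It is finite
and connected, and its edges carry basis letters. It is \emph{folded}: at most one edge
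with a given letter enters, and at most one leaves, each vertex. Reading letters
identifies its fundamental group with $\Psi(J)\cong J$.

The edges of $\Delta$ with letters in $J$ form a forest. Indeed, a simple cycle of such
edges would give a nontrivial element of $\Psi(J)$ that is conjugate into $J$, and
hence is killed by $\pi$. Let $\Delta$ have $q$ vertices, let this forest have $n_J$
components (isolated vertices included), and let $n_F$ edges have letters in $F$.
Computing the Euler characteristic gives
\begin{equation}
\label{eq:euler}
n_J-n_F=1-c .
\end{equation}

Let $D$ be the number of elements of $J$ of length at most $2q$, and put
$\delta:=1/(4qD)$. A point $\omega$ is \emph{good} for $s$ if the map
$y\mapsto\omega\,s(y)$ is injective on the elements of $J$ of length at most $q$.

The first lemma uses the usual exposure of a trajectory of random permutations; see
\cite{Ni} for words without constants.

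\begin{lem}
\label{lem:mix}
There is an integer $k_*\ge1/\delta$ such that, for every $k\ge k_*$ and every state
$s$ on $[k]$, at least half of the controls $(x,g)$ have both of the following
properties: $s^+$ has at least $k/2$ good points, and $x(f_1),x(f_2)$ generate a
transitive group.
\end{lem}

\begin{proof}
Choose the control uniformly. By a union bound over invariant sets, the second property
fails with probability at most $\sum_{i=1}^{k-1}\binom ki^{-1}$, which tends to zero.

The number of good points does not depend on $g$, so take $g=1$. A point that is not
good for $s^+$ is fixed by $(s*x)(\Psi(y))$ for some $y\ne1$ of length at most $2q$.
For such $y$ we have $\pi(\Psi(y))\ne1$. It therefore suffices to prove the following:
if $l_1\cdots l_\ell$ is a fixed word with $\pi(l_1\cdots l_\ell)\ne1$, then it fixes a
given point $\omega_0$ with probability $O(1/k)$, uniformly in $s$ and $\omega_0$. The
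expected number of points that are not good is then $O(1)$, and Markov's inequality
finishes the proof.

Follow the trajectory $\omega_i:=\omega_{i-1}(s*x)(l_i)$, revealing values of $x$ only
when they are needed. Call a step \emph{fresh} if it reveals a new value. Call
$\omega_0$ and the endpoints of fresh steps \emph{anchors}. Given the past, the endpoint
of a fresh step is uniform on a set of at least $k-\ell$ points. Balls of radius $2\ell$
have at most $(2c+1)^{2\ell}$ points. So, with probability $1-O(1/k)$, each anchor is at
distance more than $2\ell$ from all earlier ones. Assume that this happens.

By induction, $\omega_i$ is within distance $i$ of an anchor, because an $F$--step that
is not fresh ends at a point already visited. This anchor is unique. Give the anchor
created at step $i$ the tag $\pi(l_1\cdots l_i)$, and give every visited point the tag
of its anchor. We claim that $\omega_i$ has tag $\pi(l_1\cdots l_i)$ for all $i$. A
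$J$--step changes neither the anchor nor the projection. For a fresh step, the claim is
the definition. Any other step retraces an earlier $F$--step, forwards or backwards, so
by the induction hypothesis it multiplies the tag by $l_i$. This proves the claim. Hence
$\omega_\ell$ and $\omega_0$ have different tags, and $\omega_\ell\ne\omega_0$.
\end{proof}

The second lemma is a counting version of the completion of partial permutations in
Stallings' proof of M.~Hall's theorem \cite{St}.

\begin{lem}
\label{lem:print}
Let $s$ be a state on $[k]$ with at least $k/2$ good points. Let $1\le j\le\delta k$,
and let $u$ be any state on $\Omega=\{k-j+1,\dots,k\}$. Then at least
\[
(4e^c)^{-k}\,\frac{(k!)^{B+1}}{(j!)^c}
\]
controls take $s$ to a state of the form $s'\oplus u$, with $s'$ a state on $[k-j]$.
\end{lem}

\begin{proof}
Let $\Delta_u$ be the $j$--sheeted cover of $\Delta$ with fiber $\Omega$ over the base
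vertex, in which the closed walk reading $\Psi(y)$ lifts to a walk from $\omega$ to
$\omega\,u(y)$. This graph is folded. Its $J$--edges form $n_Jj$ trees with at most $q$
vertices each. Choose a root in each tree.

Send the roots, one after another, to good points at pairwise distance more than $2q$.
Each root has at least $k/2-n_JjD\ge k/4$ possible images. Extend this map along the
trees by following the letters in the Schreier graph of $s$. The resulting map
$\iota:V(\Delta_u)\to[k]$ is injective on each tree because its root goes to a good
point. Different trees have disjoint images because the images of their roots are far
apart. So $\iota$ is injective.

Since $\Delta_u$ is folded, the images of its $n_Fj$ remaining edges prescribe a partial
injection of $[k]$ for each basis letter of $F$. A partial injection with $i$ values has
$(k-i)!\ge k!/k^i$ extensions to a permutation. Hence at least $(k!)^Bk^{-n_Fj}$
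homomorphisms $x$ extend all of them. For each such $x$, the map $\iota$ respects all
letters, and therefore
\[
\iota(\omega)\,(s*x)(\Psi(y))=\iota(\omega\,u(y)),\qquad\omega\in\Omega,\ y\in J .
\]
Finally, choose $g\in S_k$ with $\iota(\omega)g=\omega$ for all $\omega\in\Omega$. There
are at least $k!/k^j$ choices. By \eqref{eq:step}, the state $s^+$ preserves $\Omega$ and
agrees with $u$ there.

The control $(x,g)$ determines $\iota$. Indeed, $g$ determines it on $\Omega$, and every
component of $\Delta_u$ meets $\Omega$. By \eqref{eq:euler}, the number of controls
obtained is thus at least
\[
(k/4)^{n_Jj}\,(k!)^{B+1}\,k^{-n_Fj-j}=4^{-n_Jj}\,k^{-cj}\,(k!)^{B+1}.
\]
It remains to use $n_Jj\le k$ and $k^j\le e^kj!$.
\end{proof}

\subsection{Lower Bound}
\label{sec:lower}

We start from a state that is a sum of pieces of geometrically decreasing sizes. Using
Lemma~\ref{lem:print}, we reproduce the pieces one at a time and feed each back to the
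start. The number $(j!)^c$ of choices for a piece cancels the denominator in that lemma.
Confining the unfinished part to smaller and smaller sets is the principle of iterative
absorption in design theory \cite{GKLO}.

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Let $k>k_*$. Put $k_0:=k$, $j_i:=\lfloor\delta k_i\rfloor$ and $k_{i+1}:=k_i-j_i$, and
stop at the first $R$ with $k_R\le k_*$. Then $k_R\ge1$, and
$k(1-\delta)^i\le k_i\le k(1-\delta/2)^i$ for $i\le R$. Hence $R=O(\log k)$. Using also
$\sum_{i<R}j_i=k-k_R$, we get
\begin{equation}
\label{eq:sizes}
\Sigma:=\sum_{i<R}k_i=\frac k\delta+O(\log k),
\qquad
\sum_{i<R}k_i\log\frac k{k_i}=O(k).
\end{equation}
Put $\Omega_i:=[k_i]\setminus[k_{i+1}]$. Call the states on $[k_R]$ \emph{small}. There
are at most $N_*:=(k_*!)^c$ of them.

\medskip\noindent\underline{Runs.}
A \emph{run} from a small state $\alpha$ to a small state $\alpha'$ consists of a state
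$u_i$ on $\Omega_i$ and two controls $(x_i,g_i)$, $(x_i',g_i')$ on $[k_i]$, for each
$0\le i<R$. We impose two conditions. First, starting from
\[
s_0:=\alpha\oplus u_{R-1}\oplus\dots\oplus u_0,
\]
the controls act as
\[
s_i\ \xrightarrow{\ (x_i,g_i)\ }\ s_i'\ \xrightarrow{\ (x_i',g_i')\ }\ s_{i+1}\oplus u_i,
\qquad 0\le i<R,
\]
for some states $s_i'$ on $[k_i]$ and $s_{i+1}$ on $[k_{i+1}]$, with $s_R=\alpha'$.
Second, $x_0(f_1)$ and $x_0(f_2)$ generate a transitive group.

Fix $\alpha$. Choose all the $u_i$ first, in $\prod_i(j_i!)^c$ ways. Then choose the
controls in order, using Lemmas~\ref{lem:mix} and~\ref{lem:print} alternately. This shows
that the number of runs starting from $\alpha$ is at least
\[
\mathcal N:=\prod_{i<R}\tfrac12\,(4e^c)^{-k_i}\,(k_i!)^{2(B+1)}.
\]
By \eqref{eq:sizes}, $\log\mathcal N\ge2(B+1)\Sigma\log k-O(k)$.

For each small $\alpha$, choose a small $\alpha'$ such that at least $\mathcal N/N_*$ runs
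go from $\alpha$ to $\alpha'$. The map $\alpha\mapsto\alpha'$ has a periodic point whose
period divides the constant $P:=N_*!$. So there are small states $\alpha_p$, indexed by
$p\in\Z/P\Z$, with at least $\mathcal N/N_*$ runs from $\alpha_p$ to $\alpha_{p+1}$ for
every $p$.

\medskip\noindent\underline{From runs to actions.}
Let $V$ be the disjoint union of \emph{layers} $V_{p,i}$ and $V'_{p,i}$, for
$p\in\Z/P\Z$ and $0\le i<R$, both being copies of $[k_i]$. Thus $|V|=2P\Sigma$. For each
$p$, choose a run from $\alpha_p$ to $\alpha_{p+1}$. Using the data of this run, let $J*F$
act on $V_{p,i}$ by $s_i*x_i$ and on $V'_{p,i}$ by $s_i'*x_i'$. Define the action of $t$
as follows.
\begin{itemize}
\item A point $\omega$ of $V_{p,i}$ goes to the point $\omega g_i$ of $V'_{p,i}$.
\item A point $\omega$ of $V'_{p,i}$ with $\omega g_i'\in\Omega_i$ goes to the point
$\omega g_i'$ of $V_{p,0}$.
\item Any other point $\omega$ of $V'_{p,i}$ goes to the point $\omega g_i'$ of
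$V_{p,i+1}$ if $i<R-1$, and of $V_{p+1,0}$ if $i=R-1$.
\end{itemize}
This is a permutation of $V$, since $[k]$ is the disjoint union of $[k_R]$ and the
$\Omega_i$.

In each case, the state produced by the control agrees with the action of $J$ on the part
of $V$ where the point lands. By \eqref{eq:step}, this means that
$\omega\,\Psi(y)\,t=\omega\,t\,y$ for all $\omega\in V$ and $y\in J$. So we have defined an
action of $M_\Psi$. The runs can be read off from the action. Since $|V|=O(k)$, the number
of actions obtained is at least
\[
(\mathcal N/N_*)^P\ \ge\ \exp\bigl((B+1)|V|\log k-O(k)\bigr)\ \ge\ C^{-k}(|V|!)^{B+1}.
\]

\medskip\noindent\underline{Transitivity.}
Let $O$ be an orbit of the group generated by \eqref{eq:three} that meets $V_{p,0}$. The
elements of $J*F$ preserve every layer, and $f_1,f_2$ generate a transitive group on
$V_{p,0}$. So do their conjugates by $\xi'$, and hence $O$ contains $V_{p,0}$. If $O$
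contains a layer, it contains the image of that layer under $\xi t$, which equals its image
under $t$. Therefore $O$ contains $V'_{p,0},V_{p,1},\dots,V'_{p,R-1}$ in turn, and it meets
$V_{p+1,0}$. Going around $\Z/P\Z$, we find that $O=V$.

Finally, $|V|=2Pk/\delta+O(\log k)$ by \eqref{eq:sizes}. Given a large $n$, take the
largest $k$ for which $|V|\le n$. Then $k\le n$ and $|V|\ge n-C\log n$.
\end{proof}

\subsection{Upper Bound}
\label{sec:upper}

The next lemma amounts to a bound on the number of generators of a long cyclic cover. For
few-relator random groups, the rank gradient is computed in \cite{DS}.

\begin{lem}
\label{lem:upper}
If $Q$ is a nontrivial finitely generated RFRS group, then the infimum of
$\overline\gamma(\Lambda)/[Q:\Lambda]$ over its subgroups $\Lambda$ of finite index is at
most $b=\bl(Q)$.
\end{lem}

\begin{proof}
Take a schedule from Proposition~\ref{prop:schedule}, and let $w$ be as in
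Section~\ref{sec:transducer}. Put $\Lambda_L:=\phi^{-1}(L\Z)$, which has index $IL$. A flat
$S_k$--labeling $\lambda$ of $\Lambda_L\bs X$, pulled back to $\bX$, is invariant under
$\sigma^L$ and satisfies $\lambda(e)=\lambda(p_e)$ for all dependent $e$. It is therefore
determined by its values on the $dIw$ edges with time in $(-w,0]$ and on the $(b+1)IL$ free
edges with time in $[1,L]$. By \eqref{eq:labelings},
\[
|\Hom(\Lambda_L,S_k)|\le(k!)^{1+bIL+dIw}.
\]
Hence $\overline\gamma(\Lambda_L)\le bIL+dIw$. Divide by $IL$ and let $L\to\infty$.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:quotient}}
\label{sec:quotient}

Put $\Gamma_0:=\Gamma$. Given $\Gamma_i$, let $A_i$ be its abelianization modulo torsion,
and let $\Gamma_{i+1}$ be the kernel of $\Gamma_i\to A_i/2A_i$. These subgroups are
characteristic and of finite index in $\Gamma$. By assumption~1, $b_1(\Gamma_i)\ge1$, so
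they decrease strictly. Put $N:=\bigcap_i\Gamma_i$, $Q:=\Gamma/N$ and $Q_i:=\Gamma_i/N$.
The group $Q$ is infinite.

Fix $i$, and for $j\ge i$ let $B_j$ be the image of $\Gamma_j$ in $A_i$. Since $B_j$ is free
abelian, the map $\Gamma_j\to B_j$ factors through $A_j$. Hence $B_{j+1}=2B_j$, and
$B_j=2^{j-i}A_i$. It follows that $N$ has trivial image in $A_i$, so $A_i$ is also the
abelianization of $Q_i$ modulo torsion.

Consequently the kernel of $Q_i\to H_1(Q_i;\QQ)$ lies in $Q_{i+1}$, which shows that $Q$ is
RFRS. Moreover $b_1(Q_i)=b_1(\Gamma_i)\ge\beta[Q:Q_i]$ for every $i$. By
Fact~\ref{fact:approx}, $\bl(Q)\ge\beta$. \qed

\end{document}
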